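\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\C}{\mathcal{C}}

\title{Multi-Agent Path Finding with Non-Adjacent Agents:
The Capacity of a Grid and the Cost of Reduced Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Ardizzoni, Consolini, Locatelli and Saccani solve constrained Multi-Agent
Path Finding ($\C$-MAPF) by passing to an unconstrained problem on a reduced
graph. We ask how many agents this method gives up, and we answer for their
test case: two-way grids without obstacles, where agents move one at a time
and are never adjacent. On an $m\times n$ grid with $4\le m\le n$, the
largest number of agents that can be placed so that all their permutations
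are reachable is exactly $\lceil m(n-1)/2\rceil-1$. The upper bound follows
from a determinant invariant, and a new polynomial-time reduction attains it.
On the $n\times n$ grid, the largest connected reduced graph has
$2n^2/5-\Theta(n)$ nodes, and the method asymptotically loses one fifth of
the capacity. More generally, if each reduced move may involve $h\le n^2$
agents, all but one of which return to their places, the largest number of
destinations is $n^2/2-\Theta(n^2/\sqrt h)$.
\end{abstract}

\section{Introduction}
In $\C$-MAPF, labeled agents must reach assigned nodes of a graph, while the
set of occupied nodes stays in a given family $\C$. Ardizzoni, Consolini,
Locatelli and Saccani~\cite{ACLS} prove that this problem is NP-hard and
propose a reduction to ordinary MAPF. They fix a set $W$ of destinations and
join two of them when an agent can travel between them with all the others
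occupied. Plans on this \emph{reduced graph} respect the constraints
automatically. They call $\C$-MIS the problem of maximizing $|W|$ while the
reduced graph remains strongly connected.

It is observed in~\cite{ACLS} that the method loses solutions. For the
designer of a warehouse, the size of the loss matters. \emph{How many agents
can be freely rearranged on a given floor, and what fraction of them can a
reduced graph handle?}

We answer both questions for the benchmark of~\cite{ACLS}, a grid on which
adjacent nodes cannot both be occupied. For instance, $72$ agents fit on the
$12\times12$ grid. We will see that with more than $66$ some agent can never
move, that $66$ cannot be permuted arbitrarily, and that $65$ suitably placed
agents can. No connected reduced graph has more than $58$ nodes.

\medskip\noindent{\bf Statement of contribution}

\smallskip\noindent
1) Call \emph{capacity} the largest number of agents that can be placed so
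that all their permutations are reachable. For $4\le m\le n$, the $m\times n$
grid has capacity $\lceil m(n-1)/2\rceil-1$ (Theorem~\ref{th:cap}). The upper
bound uses an invariant that applies to every bipartite graph. The lower bound
is a new reduction to MAPF, so this many agents can be handled in polynomial
time.

\smallskip\noindent
2) On the $n\times n$ grid, the optimum of $\C$-MIS is $2n^2/5-\Theta(n)$
(Theorem~\ref{th:mis}). Our construction improves all values reported
in~\cite{ACLS} for $n\ge8$. The fraction of the capacity that reduced graphs
retain tends to $4/5$ (Corollary~\ref{cor:ratio}).

\smallskip\noindent
3) We allow each reduced move to involve up to $h$ agents, all but one of
which return to their places. For $n\ge 4$ and $1\le h\le n^2$, the best such
reduction has $n^2/2-\Theta(n^2/\sqrt h)$ destinations
(Theorem~\ref{th:trade}). Thus, on large grids, every fixed $h$ loses a
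constant fraction of the capacity.

\medskip\noindent{\bf Comparison with existing literature.}
The closest work is~\cite{ACLS}, which solves $\C$-MIS on square grids exactly
for $n\le5$ and heuristically for $n\le12$. We know of no earlier
determination of its asymptotic value, or of the capacity. Without the safety
distance, rearrangeability is settled in~\cite{Wilson,KMS}, and we use these
results. With it, the unlabeled problem is Token Sliding~\cite{HD}. Suzuki,
Tamura and Okumura~\cite{STO} give planners for this problem and for larger
distances. Guo and Yu~\cite{GY} study large sets of destinations that do not
block each other, without a safety distance. They bound their size by charging
destinations to free neighbors, as we do in Section~\ref{sec:mis}.

Several of our tools have precedents. Tokens that can never move are studied
in~\cite{trees}, and the matching formed by first moves is used on trees
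in~\cite{first}. The link between uniquely restricted matchings and triangular
submatrices is classical~\cite{GHL}; see~\cite{PK} for a related bound on
grids. Lowering the rank of a product graph by matching the spectra of its
factors is a technique of~\cite{AIM}. We add the application to constrained
motion and the determinant invariant, which makes the bound exact. Opening
temporary aisles, and trading density against the number of displaced items,
are familiar in dense storage~\cite{Gue,GK}. The blocking effect of diagonal
chains is known for the hard-square lattice gas~\cite{JFK}.

\medskip\noindent{\bf Notation.}
Graphs are undirected, that is, edges can be traveled both ways. The grid
$G_{m,n}$ has the integer points $(x,y)$, $0\le x<m$, $0\le y<n$, as nodes.
Two nodes are adjacent if their distance is $1$. We call $x$ the column and
$y$ the row, with row $0$ at the bottom. Agents are also called
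\emph{pebbles}.

\section{Problem Definition}
A set of nodes of a graph $G$ is \emph{safe} if no two of them are adjacent.
Throughout, $\C$ is the family of safe sets. Pebbles are labeled and occupy
distinct nodes. A \emph{move} takes one pebble to an adjacent empty node, and
a \emph{plan} is a sequence of moves. A plan is \emph{consistent} if the
occupied set is always safe. Reversing a consistent plan, or deleting some
pebbles together with their moves, gives a consistent plan.

\begin{defn}
A safe set $U$ is \emph{rearrangeable} if, with one pebble on each node of
$U$, every permutation of the pebbles is realized by a consistent plan. The
\emph{capacity} $\kappa(G)$ is the largest size of a rearrangeable set.
\end{defn}

For our constraints, the definitions of~\cite{ACLS} read as follows.

\begin{defn}\label{def:red}
Let $W$ be safe. A \emph{link} between distinct $u,v\in W$ is a simple path
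from $u$ to $v$ whose inner nodes lie outside $W$ and have no neighbor in
$W\setminus\{u,v\}$. The \emph{reduced graph} $G_W$ has node set $W$ and an
edge for each linked pair. Problem $\C$-MIS asks for a largest $W$ such that
$G_W$ is connected.
\end{defn}

We generalize this construction by letting other pebbles step aside.

\begin{defn}\label{def:h}
An \emph{$h$-reduction} of $G$ is a connected graph $\Gamma$ on a safe set $W$
in which every edge $uv$ has a \emph{lift}. A lift is a consistent plan that
starts with pebbles on $W\setminus\{v\}$, moves at most $h$ different pebbles,
and ends with the pebble of $u$ on $v$ and every other pebble on its initial
node. We write $\mu_h(n)$ for the largest number of nodes of an $h$-reduction
of $G_{n,n}$.
\end{defn}

By reversing lifts and deleting absent pebbles, every unconstrained plan on
$\Gamma$ becomes a consistent plan on $G$. The $1$-reductions are exactly the
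connected spanning subgraphs of reduced graphs. Hence, $\mu_1(n)$ is the
optimum of $\C$-MIS on $G_{n,n}$.

We need two known facts on unconstrained MAPF.

\begin{thm}[Wilson~\cite{Wilson}]\label{th:wilson}
Let $\Gamma$ be a simple $2$-connected graph on $N$ nodes, other than a cycle
and one exceptional triangle-free graph on seven nodes. With $N-1$ pebbles on
$\Gamma$, every even permutation of the pebbles can be realized. If $\Gamma$
is not bipartite, every configuration can be reached from every other one.
\end{thm}

\begin{thm}[Kornhauser, Miller and Spirakis~\cite{KMS}]\label{th:kms}
For a feasible MAPF instance on an undirected graph with $N$ nodes, a plan
with $O(N^3)$ moves can be found in polynomial time.
\end{thm}

\section{Capacity of grid graphs}

\subsection{An invariant for bipartite graphs}
Let $G$ be bipartite, with classes $V_0$ and $V_1$. A \emph{positive
representation} of $G$ in $\mathbb R^r$ assigns a vector $f(v)\in\mathbb R^r$
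to each node so that, for all $u\in V_0$ and $z\in V_1$, the product
$\langle f(u),f(z)\rangle$ is positive if $u,z$ are adjacent, and zero
otherwise.

\begin{lem}\label{lem:det}
Let $G$ have a positive representation in $\mathbb R^r$, and let $k$ pebbles
occupy a safe set $U$. Assume that some consistent plan moves every pebble.
Then:
\begin{itemize}
\item[i)] $k\le r$;
\item[ii)] if $k=r$, every consistent plan from $U$ to $U$ induces an even
permutation.
\end{itemize}
In particular, $\kappa(G)\le r-1$ if $r\ge2$.
\end{lem}

\begin{proof}
i) We show that the vectors $f(u)$, $u\in U$, are linearly independent. Since
$U$ is safe, those of $U\cap V_0$ are orthogonal to those of $U\cap V_1$, so
we may treat each class separately. Suppose that
$\sum_{u\in U\cap V_0}c_uf(u)=0$ is a nontrivial relation. Among the nodes
with a nonzero coefficient, let $u$ be the one whose pebble moves first, and
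let $z$ be the node it moves to. The other such nodes are still occupied, so
none is adjacent to $z$. Taking the product with $f(z)$ gives
$c_u\langle f(u),f(z)\rangle=0$, a contradiction. The same argument applies to
$V_1$.

ii) When pebble $i$ is on node $u_i$, set
\[
\Delta=\det\big(f(u_1),\dots,f(u_r)\big).
\]
By the proof of i), $\Delta\ne0$ initially. Consider a move from $u$ to $z$,
made when $\Delta\neq0$. By symmetry, let $u\in V_0$ and $z\in V_1$. Let $L_j$
be the span of the vectors of the other pebbles that lie in $V_j$. The
occupied set is safe before and after the move, so
\[
L_0\perp L_1,\qquad f(u)\perp L_1,\qquad f(z)\perp L_0.
\]
As $\Delta\ne0$, the space $L_0\oplus L_1$ is a hyperplane. Let $\nu$ be a
unit normal to it. Then $f(u)=\alpha\nu+p$ and $f(z)=\beta\nu+q$, with
$p\in L_0$ and $q\in L_1$. Therefore,
\[
\alpha\beta=\langle f(u),f(z)\rangle>0.
\]
The move multiplies $\Delta$ by $\beta/\alpha>0$. Hence, $\Delta$ keeps its
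sign along the plan, whereas an odd permutation would reverse it.

Finally, on a rearrangeable set with $k\ge2$ nodes, both a cyclic permutation
of all pebbles and a transposition can be realized. Thus $k\le r-1$.
\end{proof}

\begin{lem}\label{lem:rank}
For $2\le m\le n$, the grid $G_{m,n}$ has a positive representation in
$\mathbb R^r$, where $r=\lceil m(n-1)/2\rceil$.
\end{lem}

\begin{proof}
The adjacency matrix $A$ of the path on $m$ nodes has $m$ distinct
eigenvalues, placed symmetrically about $0$. Choose a set $\Lambda=-\Lambda$
of $n$ real numbers that contains the nonzero ones. Apply Gram--Schmidt to the
functions $1,\lambda,\dots,\lambda^{n-1}$ on $\Lambda$. In the resulting
orthonormal basis, multiplication by $\lambda$ is a symmetric tridiagonal
matrix $J$, with spectrum $\Lambda$ and positive entries next to the diagonal.
The diagonal is zero, since each basis function is even or odd.

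The matrix $B=A\otimes I+I\otimes J$ is positive on the edges of $G_{m,n}$ and
zero elsewhere. Its eigenvalues are the sums of an eigenvalue of $A$ and an
element of $\Lambda$. So its nullity is $m-1$ if $m$ is odd and $n$ is even,
and $m$ otherwise. In both cases, $B$ has rank $2r$. Since the grid is
bipartite, the block of $B$ with rows in $V_0$ and columns in $V_1$ has rank
$r$. Write this block as $XY^{T}$, where $X$ and $Y$ have $r$ columns. The
rows of $X$ and $Y$ are the required vectors.
\end{proof}

\subsection{A reduction with movable aisles}
The idea is to park pebbles as on a checkerboard, below an empty row. Shifting
some of them upward opens a passage wherever one is needed
(Figure~\ref{fig}, left).

Let $4\le m\le n$ and fix an integer $1\le t\le n-1$. We place \emph{level}
$i\ge0$ in row $y_i=i+\lfloor i/t\rfloor$, and we keep the levels with
$y_i\le n-2$. Their number is
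\begin{equation}\label{eq:levels}
\ell=n-1-\Big\lfloor\frac{n-1}{t+1}\Big\rfloor\ge2.
\end{equation}
Levels with the same value of $\lfloor i/t\rfloor$ form a \emph{block}. The
row just above a block contains no level. For $x+i$ even, the \emph{slot}
$[x,i]$ is the node $(x,y_i)$. Let $\Gamma_t$ be the graph on the
$\lceil m\ell/2\rceil$ slots that joins $[x,i]$ to $[x\pm1,i+1]$.

\begin{prop}\label{prop:aisle}
$\Gamma_t$ is a $t^2$-reduction of $G_{m,n}$.
\end{prop}

\begin{proof}
Any two consecutive levels induce a path, so $\Gamma_t$ is connected.

To \emph{raise} a slot means to shift it, with its pebble if it has one, up by
one row. Call a set $S$ of slots \emph{closed} if, together with $[x,i]$, it
contains the slots $[x\pm1,i+1]$ of the same block. We claim that, when
exactly the slots of a closed set are raised, no two slots coincide or are
adjacent. Indeed, by parity, a conflict could only involve a raised slot
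$[x,i]$ and an unraised slot $[x\pm1,i+1]$ or $[x,i+2]$ of the same block.
Closure excludes the first case and, applied twice, the second. If we raise a
closed set one slot at a time, by decreasing level, all intermediate sets are
closed. So a closed set can be raised, and lowered again, consistently.

Consider an edge between $u=[x,i]$ and $v=[x',i+1]$, and the path
\begin{equation}\label{eq:path}
(x,y_i),\ (x,y_i+1),\ (x',y_i+1),\ (x',y_i+2).
\end{equation}
If $u$ and $v$ lie in different blocks, then~\eqref{eq:path} is a link.
Indeed, row $y_i+1$ is empty, and neither $(x,y_i+2)$ nor $(x',y_i)$ is a
slot.

Otherwise, raise the closed set $S$ of all slots $[a,j]$ of their block with
$j>i$ and $|a-x|\le j-i$. The four nodes of~\eqref{eq:path} are, in order, the
unraised and raised positions of $u$, and the unraised and raised positions of
$v$. The sets $S$, $S\cup\{u\}$ and $S\setminus\{v\}$ are closed. By the
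claim, none of the four nodes equals or is adjacent to the current position of
a third slot. So we can move the pebble of $u$ along~\eqref{eq:path} and then
lower $S$. This lift moves at most $1+|S|\le t(t+1)/2\le t^2$ pebbles.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.66]
\draw[gray!50] (0,0) grid (5,5);
\foreach \x/\y in {0/0,2/0,4/0,1/1,3/1,5/1,0/2,2/2,4/2,5/3}
  {\fill (\x,\y) circle (0.17);}
\foreach \x/\y in {1/4,0/5,2/5,4/5}
  {\fill[gray] (\x,\y) circle (0.17);}
\draw[fill=white] (3,4) circle (0.17);
\draw[->,very thick] (2,2)--(2,3)--(3,3)--(3,3.8);
\node[below right] at (2,2) {$u$};
\node[above right] at (3,4) {$v$};
\end{tikzpicture}\qquad
\begin{tikzpicture}[scale=0.3]
\draw[gray!50] (0,0) grid (11,11);
\foreach \x/\y in {1/0,3/2,4/3,5/4,6/5,7/6,8/7,9/8,10/9,11/10,3/0,
  5/1,6/2,7/3,8/4,9/5,10/6,11/7,6/0,8/2,9/3,10/4,11/5,8/0,10/1,11/2,11/0}
  {\fill (\x,\y) circle (0.26); \fill (\y,\x) circle (0.26);}
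\end{tikzpicture}
\caption{Left: a lift on $G_{6,6}$ with $t=5$; raised pebbles are gray.
Right: $54$ nodes of $G_{12,12}$ whose reduced graph is connected.}
\label{fig}
\end{figure}

\begin{thm}\label{th:cap}
For $4\le m\le n$,
\[
\kappa(G_{m,n})=\Big\lceil\frac{m(n-1)}2\Big\rceil-1.
\]
Moreover, every $\C$-MAPF instance with at most this many pebbles, whose
sources and targets lie in
\[
W^*=\{(x,y):\ x+y\text{ even},\ y\le n-2\},
\]
is feasible and can be solved in time polynomial in $mn$.
\end{thm}

\begin{proof}
The upper bound follows from Lemmas~\ref{lem:det} and~\ref{lem:rank}.

For the rest, take $t=n-1$. There is a single block, and the slots form the
set $W^*$, of size $\lceil m(n-1)/2\rceil$. Obtain $\Gamma$ from $\Gamma_t$ by
joining $[x,i]$ to $[x+2,i]$ on the two levels $i=0$ and $i=n-2$. On level
$n-2$, such an edge is lifted by going up, two steps along the empty top row,
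and down. On level $0$, we raise all slots, use the vacated bottom row in the
same way, and lower all slots.

The graph $\Gamma$ is $2$-connected. Indeed, delete a slot of level $i$. The
levels below $i$, if any, induce a connected graph, because level $0$ is a
path and every slot has a neighbor on each adjacent level. The same holds for
the levels above $i$. Since $m\ge4$, level $i$ retains a slot, and each
retained slot is attached to each of these parts.

Also, $\Gamma$ has at least six nodes and contains the triangle
$[0,0],[2,0],[1,1]$. By Theorem~\ref{th:wilson}, every instance on $\Gamma$
with $|W^*|-1$ pebbles is feasible, and hence so is every instance with fewer.
We compute a plan by Theorem~\ref{th:kms} and replace each move by its lift,
which has $O(mn)$ moves.
\end{proof}

\section{The $\C$-MIS problem on square grids}\label{sec:mis}
We now turn to the reduced graphs of~\cite{ACLS}. Figure~\ref{fig}, right,
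shows the structure of our solution. It consists of two diagonals out of every
five, joined along two sides of the grid.

\begin{thm}\label{th:mis}
For $n\ge4$,
\[
2\Big\lceil\frac{n(n-1)}5\Big\rceil\le\mu_1(n)\le
\frac{4n^2+6-\lfloor (n-4)/8\rfloor}{10}.
\]
\end{thm}

\begin{proof}
\emph{Lower bound.} Let $D_c$ be the diagonal $x-y=c$, and let $W_0$ be the
union of the $D_c$ with $c\equiv\pm1\pmod5$. This set is safe. Consecutive
nodes $(x,y)$ and $(x+1,y+1)$ of $D_c$ are linked through $(x+1,y)$ if
$c\equiv1$, and through $(x,y+1)$ if $c\equiv-1$.

For each multiple $a$ of $5$ with $0\le a\le n-5$, delete $(a+2,1)$ and
$(a+4,0)$, and insert $(a+3,0)$. The set remains safe. Among the links above,
only those ending at a deleted node are affected. The following paths are now
links, whenever they lie in the grid:
\begin{align*}
&(a+1,0),\ (a+2,0),\ (a+3,0);\\
&(a+3,0),\ (a+3,1),\ (a+3,2);\\
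&(a+3,0),\ (a+4,0),\ (a+4,1),\ (a+5,1);\\
&(a+5,1),\ (a+5,0),\ (a+6,0).
\end{align*}
The first two reconnect $D_{a+1}$ through the new node. The third attaches
what remains of $D_{a+4}$, and the fourth attaches $D_{a+6}$. Each of these
two paths lies in the grid exactly when the set it attaches is nonempty. So
all chosen nodes with $x>y$ are connected.

Make the mirror-image changes in the half $x<y$. They do not affect the links
above, whose inner nodes have $x-y\ge2$. The link $(1,0),(0,0),(0,1)$ joins
the two halves. Each half has
\[
\sum_{\substack{0<c<n\\ c\equiv\pm1\ (\mathrm{mod}\ 5)}}(n-c)
-\Big\lfloor\frac n5\Big\rfloor
\]
nodes. For $n=5q,\dots,5q+4$, this equals $5q^2-q$, $5q^2+q$, $5q^2+3q+1$,
$5q^2+5q+2$ and $5q^2+7q+3$, respectively. In each case, it is
$\lceil n(n-1)/5\rceil$.

\emph{Upper bound.} Let $G_W$ be connected, with $w=|W|\ge2$. For $z\notin W$,
let $d(z)$ be the number of its neighbors in $W$, and call $z$ \emph{light} if
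$d(z)\le1$. Root a spanning tree of $G_W$. For each non-root node $u$, fix a
link from $u$ to its parent, and let $\varphi(u)$ be its first inner node.
Then $1\le d(\varphi(u))\le2$. The map $\varphi$ is injective, since two nodes
with the same image would each be the parent of the other.

For $z\notin W$, set $\varepsilon(z)=2-d(z)$ if $z$ is in the image of
$\varphi$, and $\varepsilon(z)=4-d(z)$ otherwise. Then $\varepsilon(z)\ge0$,
and $\varepsilon(z)\ge1$ if $z$ is light or $d(z)=3$. Let $b$ count the nodes
of $W$ on the four sides of the grid, with corners counted twice. Since
$\sum_z d(z)=4w-b$,
\begin{align}
\sum_{z\notin W}\varepsilon(z)&=4(n^2-w)-(4w-b)-2(w-1)\notag\\
&=4n^2+b+2-10w.\label{eq:excess}
\end{align}

A \emph{gap} is the set of nodes strictly between two consecutive nodes of $W$
on one side. There are at least $b-4$ gaps. Each gap puts a mark on one node,
as we describe for the bottom side.
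\begin{itemize}
\item If the gap contains two adjacent nodes, the nodes above them are not
both in $W$. So one of the two is light, and we mark it.
\item If the gap is a single node $(x,0)$ and $(x,1)\in W$, we mark $(x,0)$,
which has $d=3$.
\item If the gap is a single node $(x,0)$ and $(x,1)\notin W$, we mark
$(x,1)$. Its only possible neighbor in $W$ is $(x,2)$, so it is light.
\end{itemize}
Nodes marked from the same side are distinct and non-adjacent. A node marked
from two sides falls under the third case for both. It then has $d=0$ and
$\varepsilon=4$. Hence, $\varepsilon(z)$ is always at least the number of
marks on $z$.

Now take $\lfloor(n-4)/8\rfloor$ disjoint strips of eight consecutive columns
among the columns $2,\dots,n-3$. We claim that each strip contains a node
where $\varepsilon$ exceeds the number of marks. Note that rows $0,1,2$ of a
strip receive marks only from the bottom side.

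The six central columns of the strip contain a light node $z$ in row $0$
or~$1$. Otherwise, by the arguments in the first and third cases, they would
contain nodes $(x-2,0)$, $(x,0)$, $(x+2,0)$ and $(x\pm1,1)$, all in $W$. Every
neighbor of $(x,0)$ would have $d\ge3$, and $(x,0)$ would be isolated in
$G_W$. If $z$ is not in the image of $\varphi$, then $\varepsilon(z)\ge3$ and
the claim holds. If $z=\varphi(u)$, then $u$ is its only neighbor in $W$, so
the next node $z'$ of the link is also an inner node. It is not adjacent to
$u$, so it is light. At least one of the adjacent nodes $z,z'$ is unmarked,
and the claim holds again.

Thus the sum in~\eqref{eq:excess} is at least $b-4+\lfloor(n-4)/8\rfloor$,
which gives the bound.
\end{proof}

For $n=5$, the upper bound is $10$. This confirms the optimum
that~\cite{ACLS} obtained by more than twenty hours of computation.
Table~\ref{tab} covers the five largest grids tested there.

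\begin{table}[t]
\centering
\caption{Connected reduced graphs and capacity of $G_{n,n}$.}
\label{tab}
\begin{tabular}{|l|r|r|r|r|r|}
\hline
$n$ & 8 & 9 & 10 & 11 & 12\\
\hline
Best $|W|$ in~\cite{ACLS} & 23 & 29 & 35 & 43 & 50\\
Lower bound on $\mu_1$ & 24 & 30 & 36 & 44 & 54\\
Upper bound on $\mu_1$ & 26 & 33 & 40 & 49 & 58\\
Capacity $\kappa$ & 27 & 35 & 44 & 54 & 65\\
\hline
\end{tabular}
\end{table}

\begin{cor}\label{cor:ratio}
Let $\kappa_1(n)$ be the largest number of pebbles that can be arbitrarily
permuted on a connected reduced graph of $G_{n,n}$. Then
\[
\frac{\kappa_1(n)}{\kappa(G_{n,n})}=\frac45+O\Big(\frac1n\Big).
\]
\end{cor}

\begin{proof}
Clearly, $\kappa_1(n)\le\mu_1(n)$. For a lower bound, let $n$ be large and let
$W$ consist of the nodes of $W_0$ that are not on the border of the grid. Then
$|W|=2n^2/5-O(n)$. Each border node has at most one neighbor in $W$. So a walk
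around the border gives a cycle of $G_W$ through all nodes of $W$ next to the
border. Each diagonal of $W$ is a path of $G_W$ that meets this cycle exactly
in its ends. Hence, $G_W$ is $2$-connected and is not a cycle. By
Theorem~\ref{th:wilson}, $|W|-3$ pebbles can be permuted arbitrarily, since
two additional fictitious pebbles can correct the parity.
Theorems~\ref{th:cap} and~\ref{th:mis} complete the proof.
\end{proof}

Using several reduced graphs in sequence, as also proposed in~\cite{ACLS},
does not avoid this loss, since all pebbles must fit on the first one.

\section{Reductions whose lifts move few agents}
The lifts of~\cite{ACLS} move one pebble, while those of Theorem~\ref{th:cap}
may move almost all of them. The next result covers the range in between. It
shows, in particular, that lifts involving $\Omega(n^2)$ pebbles are necessary
to come within $O(n)$ of the capacity.

\begin{thm}\label{th:trade}
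For $n\ge4$ and $1\le h\le n^2$,
\[
\frac{n^2}{3200\sqrt h}\le\frac{n^2}2-\mu_h(n)\le\frac{n^2}{\sqrt h}.
\]
\end{thm}

\begin{proof}
For the right inequality, apply Proposition~\ref{prop:aisle} with
$t=\min\{\lfloor\sqrt h\rfloor,n-1\}$. Since $t+1\ge\sqrt h$ and
$n\ge\sqrt h$, equation~\eqref{eq:levels} gives
\[
\mu_h(n)\ge\frac{n\ell}2\ge\frac{n^2}2-\frac n2-\frac{n^2}{2\sqrt h}
\ge\frac{n^2}2-\frac{n^2}{\sqrt h}.
\]

For the left inequality, let $\Gamma$ be an $h$-reduction on a set $W$ of
$w\ge2$ nodes, and put $\delta=n^2/2-w$. Place $w-1$ pebbles on $W$ and let
the empty node visit all of $\Gamma$. Every pebble moves, so
$w-1\le n(n-1)/2$ by Lemmas~\ref{lem:det} and~\ref{lem:rank}. Hence,
$\delta\ge n/2-1\ge n/4$.

A \emph{run} is a maximal sequence $z,z+e,z+2e,\dots$ of nodes of $W$, where
$e=(1,1)$ or $e=(1,-1)$. Every node of $W$ lies on one run of each direction.
If $R$ is the number of runs, there are $2w-R$ pairs of consecutive nodes on
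runs. Consider the $(n+1)^2$ unit lattice squares that have a corner in the
grid. Exactly $2w-R$ of them have two corners in $W$, and the others have at
most one. Thus $4w\le(n+1)^2+2w-R$, and
\begin{equation}\label{eq:runs}
R\le2\delta+2n+1\le11\delta.
\end{equation}

Let $s=4\lceil\sqrt h\rceil$. Call a node of $W$ \emph{deep} if both of its
runs continue for at least $s$ nodes on both sides of it, and \emph{shallow}
otherwise. The number $\sigma$ of shallow nodes is at most $2sR$.

Fix a deep node $u$, an edge $uv$ of $\Gamma$, and a lift from $u$ to $v$. Let
$M$ be the set of initial nodes of the pebbles that the lift moves. Then
$u\in M$ and $|M|\le h$.

\emph{Claim: if $z\in M$ is deep and a run through $z$ avoids $v$, then $M$
contains the next $s$ nodes of that run on one side of $z$.} Otherwise, the
maximal interval of the run that contains $z$ and lies in $M$ is bounded at
both ends by pebbles that never move. Let $z'$ be the node of this interval
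whose pebble moves first. At that time, both $z'+e$ and $z'-e$ are occupied.
Every neighbor of $z'$ is adjacent to one of them, so the move is not
consistent. This proves the claim.

At least one run through $u$ avoids $v$. By the claim, $M$ contains the next
$s$ nodes on one side of $u$ along it. Suppose that $p$ of them are deep. The
perpendicular runs through these $p$ nodes are disjoint, and at most one
contains $v$. By the claim again, $(p-1)s\le h\le s^2/16$. So
$p\le s/16+1\le s/2$.

Thus every deep node has at least $s/2$ shallow nodes within $s$ steps along
its two diagonals. A shallow node is counted in this way at most $4s$ times.
It follows that $w-\sigma\le8\sigma$. By~\eqref{eq:runs},
\[
w\le9\sigma\le18sR\le198s\delta.
\]
Since $s\le8\sqrt h$, we conclude that
$n^2/2=w+\delta\le1600\sqrt h\,\delta$.
\end{proof}

\section{Conclusion and future works}
For $n\ge4$, the capacity of the $n\times n$ grid with non-adjacent agents is
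$\binom n2-1$, and a polynomial-time reduction to MAPF attains it. Reduced
graphs asymptotically reach four fifths of this number. Within the reductions
of Definition~\ref{def:h}, recovering the rest requires lifts that move an
unbounded number of agents.

We have not determined the linear term of $\mu_1(n)$. Up to additive
constants, Theorem~\ref{th:mis} places it between $-2n/5$ and $-n/80$. Larger
safety distances, one-way lanes and simultaneous moves are also not covered.
Lemma~\ref{lem:det} does apply to grids with obstacles and to grids of any
dimension, and it would be useful to know on which of them it is sharp.

\end{document}
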